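# Optimal Nearest-Neighbor Rounding for Median Problems in any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to choose a center for a set $Q$ of $n$ points in $\mathbb R^d$ from a set $F$ of candidates that can be accessed only by nearest neighbor queries. For the sum of squared distances, one query at the centroid is exact. For the sum of distances, a query at the Fermat-Weber point can lose a factor of 3. We show that there is another point, depending only on $Q$, whose nearest candidate is a $\sqrt2$-approximation for every $F$, and that $\sqrt2$ is optimal. For a $(1+\varepsilon)$-approximation in dimension $d\ge3$, we show that $(1+\frac1{\varepsilon d})^{\Theta(d)}$ queries are necessary and sufficient. This is at most $2^{O(1/\varepsilon)}$ for all $n$, $d$ and $F$. For $z$-th powers of distances with $z>2$, one query gives the ratio $2^{z/2-1}$, and $2^{o(d)}$ queries give no better constant. We also give nearly matching bounds for $k$-median. The lower bounds are unconditional and hold for adaptive randomized algorithms.

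## 1 Introduction

In many clustering problems the centers cannot be placed freely. They may have to be input points, entries of a database, or structured objects such as sparse vectors or rotation matrices. The simplest way to meet such a constraint is to compute a good unconstrained center and *round* it to the nearest allowed point. This uses the set $F$ of allowed points only through a nearest neighbor routine, so $F$ may be huge or infinite.

For the sum of squared distances, rounding loses nothing: the point of $F$ nearest to the centroid of a cluster is its best center in $F$. Kumar, Sabharwal and Sen [10] use a robust form of this fact in their linear-time scheme for discrete $k$-means. They close their paper with a planar example in which the same step fails for the sum of distances. There, the input point nearest to the Fermat-Weber point (the unconstrained 1-median) costs almost $2/\sqrt3$ times as much as the best input point.

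That example concerns one particular point, and rounding some other point might do better. This leads to our question. *Which points should be rounded, and how many are needed, if rounding is our only access to $F$?*

### 1.1 Related work

When $F$ is a database, finding the best center for $Q$ is known as a group, or aggregate, nearest neighbor query [15]. Li et al. [14] showed that rounding the Fermat-Weber point gives a 3-approximation in any dimension. The factor 3 is approached by taking $j+1$ points at 0, $j$ points at 1, and $F=\{-1+\eta,\,1\}$. We know of no better published dimension-free guarantee for a bounded number of queries to an arbitrary $F$. For the *maximum* distance, Li, Yao and Kumar [13] showed that rounding the center of the smallest enclosing ball gives a $\sqrt2$-approximation. Agarwal et al. [1] gave $(1+\varepsilon)$-approximate data structures for expected distances in the plane. Har-Peled et al. [8] studied other geometric tasks for a set that is accessible only by nearest neighbor queries.

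Coresets and sampling [3, 16] replace $Q$ by a set whose size is independent of $n$ and $d$. One can then evaluate every candidate quickly, but this still scans $F$. Low-rank concave functions can be minimized by enumerating linear objectives [7]. Applying that idea to a coreset would take a number of queries exponential in the coreset size, which is of order $\varepsilon^{-2}$ or more in these constructions.

| Cost | Number of queries | Ratio | Reference |
|---|---|---|---|
| Sum of squares | 1 | 1 | Folklore, see [10] |
| Maximum distance | 1 | $\sqrt2$ | [13] |
| Sum of distances | 1 | 3 | [14] |
| Sum of distances | 1 | $\sqrt2$, optimal | Theorems 3.1, 3.3 |
| Sum of distances | $2^{\Theta(1/\varepsilon)}$ | $1+\varepsilon$ | Theorems 4.2, 6.2 |
| $z$-th powers, $z>2$ | From 1 to $2^{o(d)}$ | $2^{z/2-1}$, optimal | Theorems 3.1, 6.3 |
| $k$-median, $k\ge2$ | Between $k^{\Omega(1/\varepsilon^2)}$ and $(k/\varepsilon)^{O(1/\varepsilon^2)}$ | $1+\varepsilon$ | Theorems 5.1, 6.4 |

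*Table 1: Guarantees for rounding in unbounded dimension.*

### 1.2 Our results and techniques

Table 1 lists our results. For one center, they follow from a statement about the cost function alone. Let $f(x)$ be the average distance from $x$ to $Q$. We show that some function $h(x)=\lambda(|x-v|^2+s^2)$ satisfies
$$f\le\sqrt h\le\sqrt2\,f$$
on all of $\mathbb R^d$. The minimum of $2^{O(1/\varepsilon)}$ such functions achieves $1+\varepsilon$ in place of $\sqrt2$. Minimizing one of these functions over $F$ is a nearest neighbor query at $v$. Thus one list of queries works for all $F$ at once, and every set with an efficient projection has an approximation scheme for its constrained median problem.

Several of the tools are borrowed. The point $v$ comes from a change of density in the style of Lewis [12], and it is a relative of the conformal barycenter [5]. For $d=1$, Theorem 3.1 is Lewis's bound for two-dimensional subspaces of $L_z$. What we add is that the constant does not grow with $d$. We compute $v$ by a contraction argument like that of Cohen and Peng [4].

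For many queries we use Weiszfeld's quadratic upper bounds [17], and guess their weights with the Gaussian argument behind the dual Sudakov inequality [11]. The exponent is $1/\varepsilon$ because the loss is quadratic in the error of the guess. The extension to $k$-median uses sample means [9] and sampling from a rough solution, as in [6].

Section 2 defines the model. Section 3 settles the case of one query, and Section 4 gives the general algorithm and its applications. Section 5 treats $k$-median. Section 6 derives the remaining lower bounds from one construction, and Section 7 lists open problems.

## 2 Rounding Problems

Fix an exponent $z\ge1$ and a multiset $Q$ of $n$ points in $\mathbb R^d$. We assume that $Q$ has at least two distinct points, since otherwise one query is exact. We write $\operatorname{avg}_q$ for the average over $q\in Q$, and $\mathcal B(x,r)$ for a closed ball. The cost of a center $x$ is
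$$f(x)=\operatorname{avg}_q|x-q|^z .$$
The case $z=1$ is the 1-median problem, and $z=2$ is the 1-means problem.

The candidates form a nonempty closed set $F\subseteq\mathbb R^d$. A *query* at $v$ returns a point of $F$ nearest to $v$. An algorithm knows $Q$, learns about $F$ only by queries, and outputs one of the returned points. It has *ratio* $K$ if, for every $F$, its output costs at most $K\min_Ff$ with probability at least $2/3$. Running times count operations on real numbers and random draws.

**Definition 2.1.** A *round function* with *center* $v$ is a function $h(x)=\lambda(|x-v|^2+s^2)$ with $\lambda>0$ and $s\ge0$.

For positive weights $w_q$, the function $\operatorname{avg}_q w_q|x-q|^2$ is round. Its center is the weighted centroid, and $s^2$ is the weighted variance.

**Definition 2.2.** A finite set $H$ of round functions is a *$K$-envelope* for $Q$ if
$$f(x)\le\min_{h\in H}h(x)^{z/2}\le Kf(x)\qquad\text{for all }x\in\mathbb R^d.$$

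**Lemma 2.1.** *Querying the centers of a $K$-envelope and keeping the cheapest answer gives ratio $K$. If the queries return only $c$-approximate nearest neighbors, the ratio is $c^zK$.*

*Proof.* Let $x^*$ be optimal in $F$, and choose $h\in H$ with $h(x^*)^{z/2}\le Kf(x^*)$. The answer $x$ at the center $v$ of $h$ satisfies $|x-v|\le c|x^*-v|$. Hence $h(x)\le c^2h(x^*)$, and $f(x)\le h(x)^{z/2}\le c^zKf(x^*)$. □

Throughout, $o$ is the centroid of $Q$ and $T=f(o)^{1/z}$.

**Fact 2.2.** *For every $x$, we have $|x-o|\le f(x)^{1/z}\le|x-o|+T$ and $T\le2f(x)^{1/z}$.*

*Proof.* The first inequality is Jensen's and the second is Minkowski's. The same two inequalities give $T\le f(x)^{1/z}+|x-o|\le2f(x)^{1/z}$. □

## 3 Algorithm for a Single Query

We begin with one query, where the best ratio can be found exactly.

**Theorem 3.1.** *For every $z\ge1$, every $Q$ has a $2^{|1-z/2|}$-envelope with a single member. In particular, there is a point $v$ whose nearest neighbor in any $F$ is a $\sqrt2$-approximate 1-median in $F$.*

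*Proof.* For $v\in\mathbb R^d$ and $s>0$, let
$$J(v,s)=\operatorname{avg}_q\left(\frac{|q-v|^2+s^2}{s}\right)^{z/2}.$$
The fraction is at least each of $s$, $2|q-v|$ and $|q-v|^2/s$. Since $Q$ has two distinct points, $\max_q|q-v|$ is bounded away from zero. So $J\to\infty$ as $s\to\infty$, as $|v|\to\infty$, or as $s\to0$. Hence $J$ has a minimizer $(v,s)$.

Put $g(x)=|x-v|^2+s^2$, $w_q=g(q)^{z/2-1}$ and $W=\operatorname{avg}_qw_q$. The derivatives of $J$ in $v$ and in $s$ vanish, so
$$\operatorname{avg}_q w_q(q-v)=0,\qquad \operatorname{avg}_q w_q|q-v|^2=Ws^2 .$$
Therefore, for every $x$,
$$\operatorname{avg}_q w_q|x-q|^2=Wg(x),\qquad Z:=\operatorname{avg}_q g(q)^{z/2}=2Ws^2. \tag{1}$$

Let $\mu$ be the probability distribution on $Q$ proportional to $g(q)^{z/2}$. Fix $x$ and define
$$\theta_q=\frac{s^2|x-q|^2}{g(x)\,g(q)} .$$
By the triangle and Cauchy-Schwarz inequalities,
$$s|x-q|\le|x-v|\cdot s+s\cdot|q-v|\le\sqrt{g(x)g(q)},$$
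so $0\le\theta_q\le1$. By (1), $\mathbb E_\mu\theta=s^2W/Z=1/2$, whatever $x$ is. Finally, the definition of $\theta_q$ gives
$$f(x)=Zs^{-z}\,g(x)^{z/2}\;\mathbb E_\mu\theta^{z/2}.$$

If $z\le2$, then $\theta\le\theta^{z/2}$ and Jensen's inequality give $\frac12\le\mathbb E_\mu\theta^{z/2}\le2^{-z/2}$. If $z\ge2$, both inequalities are reversed. So $f/g^{z/2}$ varies by a factor of at most $2^{|1-z/2|}$, and a suitable multiple of $g$ is the required envelope. □

Geometrically, $(v,s)$ defines a stereographic projection onto the unit sphere, and $4\theta_q$ is the squared distance between the images of $x$ and $q$. The minimizer puts the mean of the image of $\mu$ at the center of the sphere.

For the 1-median problem, Figure 1 approximates $v$ in a few passes over $Q$.

```
Algorithm One-Query(Q, ε)
Inputs : point set Q, accuracy 0 < ε ≤ 1
Output : a point of F

1. Let v = o and s = T.
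2. Repeat ⌈log₂(3/ε)⌉ times:
   (a) w_q = 1 / sqrt(|q − v|² + s²) for each q in Q
   (b) v   = Σ w_q q / Σ w_q
   (c) s²  = Σ w_q |q − v|² / Σ w_q
3. Return the answer to a query at v.
```
*Figure 1: The single query algorithm for $z=1$.*

**Theorem 3.2.** *For $z=1$, the deterministic algorithm* **One-Query** *has ratio $\sqrt2(1+\varepsilon)$ and takes time $O(nd\log(2/\varepsilon))$.*

*Proof.* For positive functions on $\mathbb R^d$, let $\rho(h,h')=\ln\sup(h/h')+\ln\sup(h'/h)$. This quantity does not change when either function is multiplied by a positive constant. Up to such a constant, Step 2 replaces $h(x)=|x-v|^2+s^2$ by
$$(\Phi h)(x)=\operatorname{avg}_q\frac{|x-q|^2}{\sqrt{h(q)}}.$$
If $ah'\le h\le bh'$, then $b^{-1/2}\Phi h'\le\Phi h\le a^{-1/2}\Phi h'$. So $\rho(\Phi h,\Phi h')\le\rho(h,h')/2$. By (1), $\Phi g$ is a multiple of $g$.

By Fact 2.2, the initial function $h_0$ satisfies $f^2/2\le h_0\le5f^2$. Since $f^2/g$ varies by a factor of at most 2, we get $\rho(h_0,g)\le\ln20<3$. The final function $h$ therefore has $\rho(h,g)\le\varepsilon$. So $f/\sqrt h$ varies by a factor of at most $\sqrt2e^{\varepsilon/2}\le\sqrt2(1+\varepsilon)$, and Lemma 2.1 applies to a multiple of $h$. □

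**Theorem 3.3.** *For $d\ge2$, no algorithm with one query has a ratio below $2^{|1-z/2|}$.*

*Proof.* Let $Q=\{e_1,-e_1\}$. Then $f(\pm e_1)=2^{z-1}$ and $f(\pm e_2)=2^{z/2}$. Let $u$ be the cheaper of $e_1,e_2$, and let $u'$ be the other. For a random sign $\sigma$, take $F=\{\sigma u,\ \pm(1-\eta)u'\}$.

For any query $v$, we have $\langle v,\sigma u\rangle\le0$ with probability at least $1/2$. In that case one of $\pm(1-\eta)u'$ is strictly closer to $v$ than $\sigma u$ is. The ratio of their costs tends to $2^{|1-z/2|}$ as $\eta\to0$. □

**Remark 3.1.** In the example of [10] we have $Q\subseteq F$. In that special case the Fermat-Weber point $c$ also gives $\sqrt2$. This is trivial if $c\in Q$. Otherwise let $r_q=|q-c|$, so that $\operatorname{avg}_q(q-c)/r_q=0$. The answer $x$ has $|x-c|\le r_q$ for all $q$, and Cauchy-Schwarz gives
$$f(x)^2\le f(c)\operatorname{avg}_q\frac{|x-q|^2}{r_q}=f(c)\operatorname{avg}_q\Big(r_q+\frac{|x-c|^2}{r_q}\Big)\le2f(c)^2.$$

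## 4 A General Algorithm for Rounding

In this section $1\le z<2$ and $0<\varepsilon\le1/2$. We construct a small $(1+O(\varepsilon))$-envelope. All implied constants are absolute.

### 4.1 Outline

Suppose that $t_q>0$ is a guess for the distance from $q$ to the unknown best candidate. The guess defines a round function
$$h_t(x)=\big(\operatorname{avg}_qt_q^z\big)^{2/z-1}\cdot\operatorname{avg}_q\,t_q^{z-2}|x-q|^2 .$$
Let $\psi(w)=w^{z/2}$. The gap between the tangent to $\psi$ at $t^2$ and $\psi$ itself, evaluated at $r^2$, is
$$\operatorname{gap}(r,t)=\tfrac z2t^{z-2}r^2+(1-\tfrac z2)t^z-r^z .$$

**Lemma 4.1.** *For every guess $t$ and every $x$,*
$$f(x)\le h_t(x)^{z/2}\le f(x)+\operatorname{avg}_q\operatorname{gap}(|x-q|,t_q).$$
*If $r,t\ge b>0$, then $\operatorname{gap}(r,t)\le b^{z-4}(r^2-t^2)^2$.*

*Proof.* Since $r^z=(t^{z-2}r^2)^{z/2}(t^z)^{1-z/2}$, Hölder's inequality gives
$$f(x)\le\big(\operatorname{avg}_q t_q^{z-2}|x-q|^2\big)^{z/2}\big(\operatorname{avg}_q t_q^z\big)^{1-z/2}=h_t(x)^{z/2}.$$
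The weighted inequality of arithmetic and geometric means, applied to this product, gives the upper bound. The last statement follows from Taylor's theorem, because $|\psi''(w)|\le b^{z-4}$ for $w\ge b^2$. □

Thus every guess gives a valid upper bound, and it is enough to guess the distances with a relative error of about $\sqrt\varepsilon$ on average. We first guess a point $a\in Q$ that is about as close to $x$ as the nearest $\varepsilon n$ points of $Q$ are. This determines almost all the distances up to a constant factor. What remains is to guess $|x-a|^2$ and the inner products $\langle x-a,q-a\rangle$. A random vector reproduces these inner products well enough with probability $2^{-O(1/\varepsilon)}$, even though it may be far from $x-a$.

### 4.2 The Algorithm

Let
$$\Lambda=\Big(1+\frac1{\varepsilon d}\Big)^{2d},\qquad\text{so that}\quad \varepsilon^{-2}\le\Lambda\le e^{2/\varepsilon}.$$
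Figure 2 gives the algorithm, in which $C$ is a large constant. The function $h_\infty$ handles candidates that are very far from $Q$.

```
Algorithm Envelope(Q, ε)
Inputs : point set Q, accuracy ε
Output : a set H of round functions

1. Let H contain h_∞(x) = (1+ε)|x − o|² + (1+1/ε)T².
2. Let S = { 2^i εT : 0 ≤ i ≤ ⌈log₂(4/ε²)⌉ }.
3. Draw a set A of ⌈(C/ε) ln(1/ε)⌉ independent uniform points of Q.
4. Draw a set Y of ⌈CΛ²⌉ independent vectors: Gaussian with mean 0
   and covariance εI if d > 1/ε, and uniform in B(0,2) otherwise.
5. For each a in A, δ in S, y in Y, and multiple τ of ε in [0,1]:
   (a) For each q in Q let
           m_q = |q − a| + 3δ,
           D_q = |q − a|² + 9δ²τ − 6δ⟨y, q − a⟩.
   (b) Let t_q² be the number in [(m_q/13)², m_q²] closest to D_q.
   (c) Add h_t to H.
6. Return H.
```
*Figure 2: The envelope algorithm.*

### 4.3 Analysis and Proof of Correctness

**Theorem 4.2.** *Let $1\le z<2$. Every $Q\subset\mathbb R^d$ has a $(1+\varepsilon)$-envelope of size*
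$$L=\Big(1+\frac1{\varepsilon d}\Big)^{O(d)}\le2^{O(1/\varepsilon)}.$$
*It can be found in time $O(Lnd)$ with probability at least $2/3$. Hence $L$ nonadaptive queries give ratio $1+\varepsilon$.*

*Proof.* The algorithm produces $O(\Lambda^4)$ functions, each in time $O(nd)$. We show that they form a $(1+O(\varepsilon))$-envelope. This suffices, because dividing $\varepsilon$ by a constant raises $\Lambda$ to at most a constant power.

Call a ball *heavy* if it contains at least $\varepsilon n$ points of $Q$.

**Claim 4.3.** *With probability at least $9/10$, for every $\delta\in S$ and every heavy ball $\mathcal B(x,\delta)$, some $a\in A$ has $|x-a|\le3\delta$.*

*Proof.* For each $\delta\in S$, fix a maximal family of disjoint heavy balls of radius $\delta$. It has at most $1/\varepsilon$ members. By a union bound, $A$ meets all of these $O(\varepsilon^{-1}\log(1/\varepsilon))$ balls with probability at least $9/10$. By maximality, every heavy ball of radius $\delta$ intersects a member of its family. □

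For $a\in A$ and $\delta\in S$, define
$$M=\operatorname{avg}_q\frac{(q-a)(q-a)^{\top}}{m_q^2},\qquad\|y\|_M^2=y^\top My .$$
The matrix $M$ is positive semidefinite and has trace at most 1.

**Claim 4.4.** *With probability at least $9/10$, for every $a\in A$, $\delta\in S$ and $u\in\mathcal B(0,1)$, some $y\in Y$ has $\|y-u\|_M\le6\sqrt\varepsilon$.*

*Proof.* Fix $a$ and $\delta$, and let $E=\{y:\|y\|_M\le2\sqrt\varepsilon\}$. We first show that one random vector $y$ satisfies
$$\Pr[y\in u+E]\ge1/\Lambda\qquad\text{for every }u\in\mathcal B(0,1).\tag{2}$$

Suppose that $d>1/\varepsilon$. Then $\mathbb E\|y\|_M^2\le\varepsilon$, so $\Pr[y\in E]\ge3/4$. Since $E$ is symmetric,
$$\Pr[y\in u+E]=e^{-|u|^2/(2\varepsilon)}\,\mathbb E\big[\mathbf 1_E(y)\cosh(\langle y,u\rangle/\varepsilon)\big]\ge\tfrac34e^{-1/(2\varepsilon)}.$$
In this case $\Lambda\ge4^{1/\varepsilon}$, which gives (2).

Suppose that $d\le1/\varepsilon$. The ellipsoid $\{y:|y|^2+\|y\|_M^2/\varepsilon\le1\}$ lies in $E$, and its translate by $u$ lies in $\mathcal B(0,2)$. So the probability is at least
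$$2^{-d}\det(I+M/\varepsilon)^{-1/2}\ge2^{-d}\Big(1+\frac1{\varepsilon d}\Big)^{-d/2}\ge\frac1\Lambda .$$
Here we bounded the geometric mean of the eigenvalues by their arithmetic mean, and used $1+1/(\varepsilon d)\ge2$.

Now take a maximal subset of $\mathcal B(0,1)$ whose points are more than $4\sqrt\varepsilon$ apart in $\|\cdot\|_M$. The translates $u+E$ of its points are disjoint, so by (2) it has at most $\Lambda$ points. The set $Y$ misses a given translate with probability at most $e^{-C\Lambda}$. There are $O(\Lambda)$ pairs $(a,\delta)$. So with probability at least $9/10$, the set $Y$ meets all the translates for all pairs. Maximality and the triangle inequality finish the proof. □

Assume that both claims hold. By Lemma 4.1, every $h_t^{z/2}$ is at least $f$. The same is true of $h_\infty$, because $h_\infty(x)\ge(|x-o|+T)^2\ge f(x)^{2/z}$. It remains to find a nearly tight member of $H$ for each $x$.

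If $|x-o|\ge T/\varepsilon$, then Fact 2.2 gives
$$h_\infty(x)\le(1+\varepsilon)^2|x-o|^2\le(1+\varepsilon)^2f(x)^{2/z}.$$
Otherwise $f(x)^{1/z}\le2T/\varepsilon$, and $\mathcal B(x,4T/\varepsilon)$ is heavy by Markov's inequality. Let $\delta$ be the smallest member of $S$ for which $\mathcal B(x,\delta)$ is heavy. Write $r_q=|x-q|$. Call $q$ *near* if $r_q\le\delta/2$, and let $p$ be the fraction of near points.

**Claim 4.5.** *$\delta^z\le8f(x)$ and $p\,\delta^z\le8\varepsilon f(x)$.*

*Proof.* If $\delta=\varepsilon T$, then $\delta^z\le4\varepsilon f(x)$ by Fact 2.2. Otherwise $\mathcal B(x,\delta/2)$ is not heavy. Then $p<\varepsilon$, and $f(x)\ge(1-\varepsilon)(\delta/2)^z\ge\delta^z/8$. □

By Claim 4.3 we can write $x=a+3\delta u$ with $a\in A$ and $|u|\le1$. Choose $y$ by Claim 4.4, and choose $\tau$ within $\varepsilon$ of $|u|^2$. Consider the guess $t$ that Step 5 makes for $(a,\delta,y,\tau)$.

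If $q$ is near, then $3\delta\le m_q\le6.5\,\delta$. So $t_q=\Theta(\delta)$ and $\operatorname{gap}(r_q,t_q)=O(\delta^z)$.

If $q$ is not near, then $r_q\le m_q\le r_q+6\delta\le13r_q$. So $r_q^2$ lies in the interval of Step 5(b), and $t_q^2$ is at least as close to it as $D_q$ is. Since
$$r_q^2=|q-a|^2+9\delta^2|u|^2-6\delta\langle u,q-a\rangle,$$
we obtain
$$|t_q^2-r_q^2|\le9\delta^2\varepsilon+6\delta\,|\langle y-u,q-a\rangle| .$$
Apply Lemma 4.1 with $b=m_q/13$. Using $m_q\ge\delta$ and $z\le2$, we get
$$\operatorname{gap}(r_q,t_q)\le O(\delta^z)\left(\varepsilon^2+\frac{\langle y-u,q-a\rangle^2}{m_q^2}\right).$$

Averaging over all $q$ and using Claims 4.4 and 4.5,
$$h_t(x)^{z/2}-f(x)\le O(\delta^z)\big(p+\varepsilon^2+\|y-u\|_M^2\big)=O(\varepsilon)f(x).$$
This proves Theorem 4.2. □

### 4.4 Applications to the 1-median Problem

Lemma 2.1 and Theorem 4.2 give the following.

**Corollary 4.6.** *Suppose that a $c$-approximate nearest point of $F$ can be found in time $t_F$. Then a $c(1+\varepsilon)$-approximate 1-median in $F$ can be found in time $2^{O(1/\varepsilon)}(nd+t_F)$, with probability at least $2/3$.*

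Thus any Euclidean nearest neighbor data structure also answers group queries for the sum of distances, with no extra space and nearly the same approximation factor.

The corollary also gives approximation schemes for nonconvex sets that are too large to scan. For vectors with a given number of nonzero entries, a query keeps the coordinates of largest magnitude. For $\{-1,1\}^d$, it takes signs. For rotation matrices or matrices of bounded rank, under the Frobenius norm, it is a singular value decomposition.

These problems can be hard even when rounding is trivial. Given a graph on $d$ vertices, let $F=\{-1,1\}^d$, and let $Q$ contain $\pm(e_i-e_j)$ for every edge $ij$. These two points have total distance $\sqrt{d-2}+\sqrt{d+6}$ from $x$ if $x_i\ne x_j$, and $2\sqrt{d+2}$ otherwise. The first value is smaller by $\Theta(d^{-3/2})$. So an accuracy $\varepsilon$ of order $d^{-4}$ already solves Max-Cut exactly.

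## 5 k-median Clustering

We now seek $k$ points of $F$ that minimize $\sum_{p\in P}\operatorname{dist}(p,\{c_1,\dots,c_k\})$ for a set $P$ of $n$ points. The clusters depend on $F$, so we cannot compute their weighted centroids. We estimate them by sampling.

**Theorem 5.1.** *For $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate $k$-median solution with centers in $F$ can be found with probability at least $2/3$, using $(k/\varepsilon)^{O(1/\varepsilon^2)}$ nonadaptive queries and $(k/\varepsilon)^{O(k/\varepsilon^2)}nd$ further time.*

*Proof.* Let $\Delta$ be the optimal cost. Arthur and Vassilvitskii [2] show that sampling by distance finds, in time $O(ndk)$, at most $k$ points whose expected $k$-median cost is $O(\log k)$ times the unconstrained optimum. So with probability $9/10$ we have a set $A$ of at most $k$ points with cost $O(k)\Delta$. We query the points of $A$, which settles the case $\Delta=0$. Assume now that $\Delta>0$.

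Let $\pi$ be the equal mixture of the uniform distribution on $A$ and the distribution on $P$ proportional to $\operatorname{dist}(p,A)$. If $A$ has cost zero, use only the first. Each further query is the mean of $N=\lceil2/\varepsilon^2\rceil$ independent samples from $\pi$.

Fix a nonempty optimal cluster $R$ with center $c\in F$, and write $\operatorname{cost}(R,x)=\sum_{p\in R}|p-x|$.

**Claim 5.2.** *With probability $(k/\varepsilon)^{-O(N)}$, the answer $x$ to one such query satisfies*
$$\operatorname{cost}(R,x)\le(1+4\varepsilon)\operatorname{cost}(R,c)+7\varepsilon\Delta/k .$$

*Proof.* Let $\eta=\varepsilon\Delta/(k|R|)$. Move every point of $R$ within distance $\eta$ of $A$ to its nearest point of $A$, and call the resulting multiset $R'$. The cost of any center changes by at most $\varepsilon\Delta/k$.

For $p\in R'$, let $t_p=\max(|p-c|,\eta)$. Put $W=\sum_p1/t_p$, and let $\nu$ give $p$ the probability $1/(t_pW)$. Since $\sum_pt_p\le3\Delta$, Cauchy-Schwarz gives $W\ge|R|^2/(3\Delta)$. So $\nu$ gives each point of $R'$ a probability of at most $3k/(\varepsilon|R|)$.

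Under $\pi$, an unmoved point has probability $\Omega(\varepsilon/(k^2|R|))$, and each point of $A$ has probability at least $1/(2k)$. Hence $\pi\ge\nu/\Gamma$ as measures, where $\Gamma=O(k^3/\varepsilon^2)$. So $\pi$ is a mixture in which $\nu$ has weight $1/\Gamma$. With probability $\Gamma^{-N}$ all $N$ samples come from $\nu$. Condition on this event.

Let $\bar p$ be the mean of $\nu$, and let $\sigma^2=\mathbb E_\nu|p-c|^2\le\operatorname{cost}(R',c)/W$. Then $|c-\bar p|\le\sigma$, and $\nu$ has variance at most $\sigma^2$. By Markov's inequality, the query point is within $\varepsilon\sigma$ of $\bar p$ with probability at least $1/2$. In that case $|x-\bar p|\le|c-\bar p|+2\varepsilon\sigma$.

The function
$$G(y)=\tfrac12\sum_{p\in R'}\big(|y-p|^2/t_p+t_p\big)=G(\bar p)+\tfrac W2|y-\bar p|^2$$
is at least $\operatorname{cost}(R',y)$ for every $y$. Also $G(c)\le\sum_pt_p\le\operatorname{cost}(R',c)+\varepsilon\Delta/k$. Therefore
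$$\operatorname{cost}(R',x)\le G(c)+4\varepsilon W\sigma^2\le(1+4\varepsilon)\operatorname{cost}(R',c)+\varepsilon\Delta/k .$$
Passing from $R'$ back to $R$ proves the claim. □

After $O(\Gamma^N\log(2k))$ queries, every cluster has such an answer with probability at least $9/10$. These answers together cost at most $(1+11\varepsilon)\Delta$. We try all $k$-tuples of answers and keep the best. Rescaling $\varepsilon$ proves the theorem. □

## 6 Lower Bounds

The three bounds in this section hide good candidates behind a fixed finite set of decoys. Let $V$ be a subspace, let $e$ be a unit vector orthogonal to $V$, and let $\beta>0$ and $0<\gamma<1$. The set $D$ of decoys consists of:

- the two points $\pm\sqrt{1-\gamma}\,e$;
- finitely many points of $V$ of squared norm $1+\beta$, whose convex hull contains the unit ball of $V$.

**Lemma 6.1.** (Hiding Lemma) *Let $U$ be a random finite set of unit vectors in $V$. Suppose that for every unit vector $w\in V$,*
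$$\Pr\Big[\exists u\in U:\ \langle u,w\rangle\ge\frac{\gamma}{\beta+\gamma}\Big]\le p .$$
*Then an algorithm with a fixed input that makes $L$ adaptive queries to $F=D\cup U$ receives a point of $U$ with probability at most $Lp$.*

*Proof.* A query at $v$ minimizes $|x|^2-2\langle x,v\rangle$. Let $v'$ be the projection of $v$ onto $V$. A point $u\in U$ has value $1-2\langle u,v'\rangle$. Some decoy of the first kind has value at most $1-\gamma$, and some decoy of the second kind has value at most $1+\beta-2|v'|$. So $u$ can be returned only if
$$2\langle u,v'\rangle\ge\gamma\qquad\text{and}\qquad2|v'|\le2\langle u,v'\rangle+\beta .$$
These conditions imply $v'\neq0$ and $\langle u,v'\rangle/|v'|\ge\gamma/(\beta+\gamma)$. For a fixed $v$, some $u\in U$ meets them with probability at most $p$.

Fix the random choices of the algorithm and an order for breaking ties in $D$. Running the algorithm against $D$ alone defines at most $L$ queries that do not depend on $U$. The run against $D\cup U$ is identical unless one of these queries meets the conditions above. A union bound completes the proof. □

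We use two standard bounds on spherical caps. Let $u$ be a uniform unit vector in $\mathbb R^m$, let $w$ be a fixed unit vector, and let $0<t\le1$. Then
$$\Pr[|u-w|\le t]\le t^{m-1},\qquad\Pr[\langle u,w\rangle\ge t]\le e^{-mt^2/2}.$$

### 6.1 Exponents below 2

The next theorem matches Theorem 4.2.

**Theorem 6.2.** *Fix $1\le z<2$. For all $d\ge3$ and all sufficiently small $\varepsilon$, ratio $1+\varepsilon$ requires $(1+\frac1{\varepsilon d})^{\Omega(d)}$ queries. The constants depend only on $z$.*

*Proof.* Let $\kappa=\frac z2(1-\frac z2)4^{z/2-2}$, so that $\psi(w)=w^{z/2}$ has $\psi''\le-\kappa$ on $(0,4]$. Set
$$m=\min\big(d-1,\lfloor\kappa/(400\varepsilon)\rfloor\big)\ge2,\qquad\gamma=\kappa/m,\qquad\beta=50\varepsilon\le\gamma/8 .$$
Let $V$ have dimension $m$, and let $U$ consist of one uniform unit vector $u\in V$. For the moment, let $Q$ be the uniform distribution on the unit sphere of $V$. A point of $V$ of norm $r$ then has a cost $\varphi(r)$, where $\varphi$ is convex and $\varphi(0)=1$.

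The variable $X=\langle u,q\rangle$ is symmetric, and $\mathbb EX^2=1/m$. Taylor's theorem gives
$$\varphi(1)=\mathbb E\,\psi(2-2X)\le\psi(2)-2\gamma\le2 .$$
A decoy of the first kind costs $\psi(2-\gamma)\ge\psi(2)-\gamma\ge\varphi(1)+\gamma$.

By the symmetry of $X$ and the concavity of $w\mapsto\sqrt{1+\sqrt{1-w}}$ on $[0,1]$,
$$\varphi(1)^{1/z}\ge\mathbb E\sqrt{2-2X}=\mathbb E\sqrt{1+\sqrt{1-X^2}}\ge\sqrt2\Big(1-\frac1m\Big)+\frac1m\ge1.2 .$$
Since $\varphi$ is convex and $\sqrt{1+\beta}\ge1+0.4\beta$, a decoy of the second kind costs at least
$$\varphi(1)+0.4\beta\,(\varphi(1)-\varphi(0))\ge\varphi(1)+4\varepsilon.$$

So every decoy costs at least $(1+2\varepsilon)f(u)$. A large finite sample of the sphere approximates $f$ uniformly on $\mathcal B(0,2)$. Hence there is a finite $Q$ for which every decoy costs more than $(1+\varepsilon)f(u)$, for every unit $u\in V$. On this input the algorithm must find $u$.

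If $\langle u,w\rangle\ge\gamma/(\beta+\gamma)$, then $|u-w|^2\le2\beta/\gamma$. Lemma 6.1 and the first cap bound give
$$L\ge\frac23\Big(\frac{\kappa}{100\,\varepsilon m}\Big)^{(m-1)/2}.$$
The base is at least 4, so $\ln L=\Omega\big(m\ln(1+\frac1{\varepsilon m})\big)$. If $m=d-1$, this is the stated bound. Otherwise it is $\Omega(1/\varepsilon)$, which suffices because $d\ln(1+\frac1{\varepsilon d})\le1/\varepsilon$. □

### 6.2 Exponents above 2

For $z>2$, the ratio of Theorem 3.1 cannot be improved without exponentially many queries.

**Theorem 6.3.** *Fix $z>2$ and $K<2^{z/2-1}$. Ratio $K$ requires $2^{\Omega(d)}$ queries.*

*Proof.* Let $Q=\{e,-e\}$, $V=e^\perp$ and $\beta=2$. Let $U$ consist of one uniform unit vector $u\in V$, which costs $2^{z/2}$. A decoy of the second kind costs $2^z$. The cost of a decoy of the first kind tends to $2^{z-1}$ as $\gamma\to0$. Fix $\gamma$ so small that every decoy costs more than $Kf(u)$. Lemma 6.1 then applies with $p=e^{-(d-1)\gamma^2/18}$. □

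### 6.3 Several centers

With a second center, the exponent rises from $1/\varepsilon$ to $1/\varepsilon^2$.

**Theorem 6.4.** *For $k\ge2$ and $\varepsilon$ below an absolute constant, ratio $1+\varepsilon$ for $k$-median requires $k^{\Omega(1/\varepsilon^2)}$ queries, already in dimension $O(k/\varepsilon^2)$.*

*Proof.* Let $\ell=\lfloor k/2\rfloor$, $m=\lfloor(7\varepsilon)^{-2}\rfloor$, $\gamma=1/\sqrt m$ and $\beta=60\gamma\le1$. Take $V=\mathbb R^{\ell m}$ and $P=\{\pm e_1,\dots,\pm e_{\ell m}\}$. Split the coordinates at random into $\ell$ blocks of size $m$. Let $u_j$ have independent random entries $\pm\gamma$ on block $j$ and zeros elsewhere, and let $U=\{\pm u_1,\dots,\pm u_\ell\}$. Every point of $P$ is at distance $\sqrt{2-2\gamma}$ from $U$.

Let $X$ be any set of at most $k$ decoys. For $q\in P$, put $\xi_q=\sum_{x\in X}\langle x,q\rangle^2/\beta$. Since $2t-\beta\le t^2/\beta$ for all $t$, we have $\operatorname{dist}(q,X)^2\ge2-\gamma-\xi_q$. Hence $\operatorname{dist}(q,X)\ge\sqrt{2-\gamma}-\xi_q$. As $k\le3\ell$, the average of $\xi_q$ is at most $k(1+\beta)/(\beta\ell m)\le\gamma/10$. So the average distance to $X$ is at least
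$$\sqrt{2-\gamma}-\gamma/10\ge\sqrt{2-2\gamma}+\gamma/4>(1+\varepsilon)\sqrt{2-2\gamma}.$$
The algorithm must therefore find a point of $U$.

Fix a unit vector $w$, and let $c=\gamma/(\beta+\gamma)=1/61$. We claim that $\Pr[|\langle u_j,w\rangle|\ge c]\le k^{-\Omega(m)}$. Hoeffding's inequality gives the bound $2e^{-c^2m/2}$, which suffices for bounded $k$.

For large $k$, call a coordinate $i$ *large* if $w_i^2>1/(m\sqrt\ell)$. At most a fraction $\ell^{-1/2}$ of the coordinates are large. So block $j$ contains $c^2m/4$ or more of them with probability at most $2^m\ell^{-c^2m/8}$. If it contains fewer, they contribute at most $c/2$ to $|\langle u_j,w\rangle|$, by Cauchy-Schwarz. By Hoeffding's inequality, the other coordinates contribute $c/2$ or more with probability at most $2e^{-c^2m\sqrt\ell/8}$. This proves the claim.

A union bound over $j$ and Lemma 6.1 now give $L\ge k^{\Omega(m)}$. □

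## 7 Conclusions

Rounding to the nearest candidate works for median problems in any dimension, provided that the right points are rounded. One point gives $\sqrt2$, and $2^{\Theta(1/\varepsilon)}$ points give $1+\varepsilon$. Both bounds are optimal. Among the powers $z\ge1$, a dimension-free number of queries gives an approximation scheme exactly when $z\le2$.

For $k$-median, our bounds agree up to a constant in the exponent when $k\ge1/\varepsilon$. For smaller $k$ they differ by at most a factor $O(\log(1/\varepsilon))$ in the exponent, and we have not closed this gap. We also do not know the exact ratio for two queries, or the best *expected* ratio for one random query. Finally, our upper bounds rely on the Euclidean inner product, and it is natural to ask what a bounded number of queries can achieve in other norms.

## References

[1] P. K. Agarwal, A. Efrat, S. Sankararaman and W. Zhang, *Nearest-neighbor searching under uncertainty*, ACM Symposium on Principles of Database Systems, 2012.

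[2] D. Arthur and S. Vassilvitskii, *k-means++: the advantages of careful seeding*, ACM-SIAM Symposium on Discrete Algorithms, 2007.

[3] A. Carmel and R. Krauthgamer, *Coresets for k-means: when does uniform sampling suffice?*, arXiv:2610.31491, 2026.

[4] M. B. Cohen and R. Peng, *$\ell_p$ row sampling by Lewis weights*, ACM Symposium on Theory of Computing, 2015.

[5] A. Douady and C. J. Earle, *Conformally natural extension of homeomorphisms of the circle*, Acta Mathematica, 157, 1986.

[6] D. Goyal, R. Jaiswal and A. Kumar, *Streaming PTAS for constrained k-means*, arXiv:1909.07511, 2019.

[7] V. Goyal and R. Ravi, *An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set*, Operations Research Letters, 41, 2013.

[8] S. Har-Peled, N. Kumar, D. M. Mount and B. Raichel, *Space exploration via proximity search*, Discrete and Computational Geometry, 56, 2016.

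[9] M. Inaba, N. Katoh and H. Imai, *Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering*, ACM Symposium on Computational Geometry, 1994.

[10] A. Kumar, Y. Sabharwal and S. Sen, *Linear-time approximation schemes for clustering problems in any dimensions*, Journal of the ACM, 57(2), 2010.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991, Section 3.3.

[12] D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Mathematica, 63, 1978.

[13] F. Li, B. Yao and P. Kumar, *Group enclosing queries*, IEEE Transactions on Knowledge and Data Engineering, 23, 2011.

[14] Y. Li, F. Li, K. Yi, B. Yao and M. Wang, *Flexible aggregate similarity search*, ACM SIGMOD Conference, 2011.

[15] D. Papadias, Q. Shen, Y. Tao and K. Mouratidis, *Group nearest neighbor queries*, International Conference on Data Engineering, 2004.

[16] C. Sohler and D. P. Woodruff, *Strong coresets for k-median and subspace approximation: goodbye dimension*, IEEE Symposium on Foundations of Computer Science, 2018.

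[17] E. Weiszfeld, *Sur le point pour lequel la somme des distances de n points donnés est minimum*, Tôhoku Mathematical Journal, 43, 1937.
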